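# Unbiased Samples from Biased Data: Exact Selection at a Bounded Extra Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Bertail, Clémençon, Guyonvarch and Noiry, a learner observes data from an unknown source distribution $P_S$, knows a few moments of the target distribution $P_T$, and knows that $w=dP_T/dP_S$ lies in a parametric class. We ask whether this learner can extract $k$ observations that are *exactly* i.i.d. with law $P_T$, and at what cost. If $w$ were known, rejection sampling would read $k\|w\|_\infty$ observations on average. For exponential links, we construct an exact sampler that knows neither $w$ nor $P_S$, and we compute its expected cost up to an additive constant. For almost every value of the bias parameter, the cost is $k\|w\|_\infty+O(1)$: ignorance of the weights costs a bounded number of observations in total. The excess is always $O(\sqrt k)$. It is of order $\sqrt k$ when there is no bias at all, and there we prove a lower bound with matching constant. The main step of the sampler is a linear program whose output law has a closed form.

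## 1. Introduction

Guarantees in statistical learning are usually stated for independent observations from the distribution $P_T$ that defines the risk $\mathbb E_{P_T}[\ell(Z,\theta)]$. In (Bertail et al., 2021), the observations come instead from a source $P_S$, and only finitely many moments of $P_T$ are published. A parametric link $g(\cdot,\alpha)$ is fitted to these moments and the empirical risk is reweighted by it. The excess risk is then $O_{\mathbb P}(1/\sqrt n)$, as it is for unbiased data. The method is related to calibration (Deville and Särndal, 1992) and entropy balancing (Hainmueller, 2012). See (Sheng et al., 2026) for recent inference results.

Such results recover one guarantee at a time. Fast rates, margin bounds and finite-sample prediction sets would each need a new analysis. We therefore ask whether the same information suffices to recover *the unbiased sample itself*.

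When $w$ is known, rejection sampling does this at a cost of $\|w\|_\infty$ source observations per output (von Neumann, 1951). Estimated weights do not give exactness. Moreover, their error has order $n^{-1/2}$, which is the scale that a sample of size proportional to $n$ can detect. Conditioning a sample on its empirical moments produces the right tilt only asymptotically, and only for a vanishing fraction of the coordinates (Diaconis and Freedman, 1988).

Exact simulation from an unknown law is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz et al., 2011; Morina et al., 2022). Running a factory at each acceptance decision spends extra observations on every output, so its excess cost is linear in $k$. The closest problem we know of is that of (Jiang et al., 2026), who select outputs of a generator so that a categorical attribute has exactly a prescribed product law. There the target law of the attribute is given. Here only its mean is given, and even the law of the calibration variables is unknown.

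We show that for exponential links the excess cost is typically bounded and at worst of order $\sqrt k$. The source distribution remains nonparametric throughout.

Section 2 sets up the problem. Section 3 describes the sampler and states the upper and lower bounds. Section 4 works out two examples, and Section 5 concludes. Complete proofs follow the conclusion.

## 2. Theoretical Framework

Let $\mathcal Z$ be a standard Borel space and let $m:\mathcal Z\to\mathbb R^d$, $d\ge1$, be a bounded measurable function with known target mean. After centering and scaling, $\mathbb E_{P_T}[m(Z)]=0$ and $\|m(z)\|\le1$. Put $p=d+1$, $\mathbf m=(1,m)$ and $\mathbf M=(1,0)$. Vectors of $\mathbb R^p$ are written $y=(y_0,y')$. The norm $\|w\|_\infty$ is the supremum over $\mathcal Z$, and $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. Fix known constants $R,c>0$.

**Assumption 1.** (Exponential link) *With $g(z,\alpha)=\exp(\alpha^T\mathbf m(z))$, we have $w=dP_T/dP_S=g(\cdot,\alpha_*)$ for some $\|\alpha_*\|\le R$.*

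**Assumption 2.** (Non-degeneracy) $\mathbb E_{P_S}[\mathbf m(Z)\mathbf m(Z)^T]\succeq cI$.

The function $A(\alpha)=\mathbb E_{P_S}[g(Z,\alpha)]$ is strictly convex, and the moment constraints read $\nabla A(\alpha_*)=\mathbf M$. Thus $P_S$ determines $\alpha_*$ and $P_T$. Let $\mathcal P$ be the set of all sources for which both assumptions hold. A source is *interior* if both inequalities are strict. We write
$$\Sigma=\mathbb E_{P_T}[m(Z)m(Z)^T],\qquad \zeta\sim\mathcal N(0,\Sigma^{-1}).$$

**Definition 1.** (Exact sampler) *An exact sampler of size $k$ is a randomized procedure that reads i.i.d. observations $Z_1,Z_2,\dots$ from $P_S$, stops after an almost surely finite number $N_k$ of them, and returns $(X_1,\dots,X_k)$ with law $P_T^{\otimes k}$, for every $P_S\in\mathcal P$.*

The procedure may depend on $k,m,R,c$ only. Its cost is the number of source observations read. Computation and internal randomness are free.

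**Remark 1.** (Consequences for learning) *Any algorithm applied to $(X_1,\dots,X_k)$ has the same law as it would have on unbiased data. Every excess risk bound, test level and conformal coverage guarantee therefore carries over with unchanged constants.*

## 3. Exact Semi-Parametric Transfer

### 3.1. A Two-Stage Sampling Approach

**Selection.** Attach to $Z_1,Z_2,\dots$ the arrival times $T_1<T_2<\cdots$ of an independent unit-rate Poisson process. Rejection sampling with parameter $\alpha$ would retain
$$I(\alpha)=\{i:\ T_i<k\,g(Z_i,\alpha)\}.$$
We choose $\alpha$ so that the retained points have prescribed totals. These totals are randomized, so that they fluctuate as those of a target sample would.

Given a density $\nu$ on $\mathbb R^d$, draw $V\sim\nu$ and $V_0$ uniform on $(k+d,k+d+1)$, independently of each other and of the points. Put $\mathbf v=(V_0,\sqrt k\,V)$ and minimize
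$$\Xi(\alpha)=\sum_i\big(\alpha^T\mathbf m(Z_i)-\log(T_i/k)\big)_+-\alpha^T\mathbf v. \tag{1}$$
This is a linear program. Call $\hat\alpha$ a *vertex solution* if there are a set $B$ of $p$ indices, with linearly independent vectors $\mathbf m(Z_i)$, and $u\in(0,1)^B$ such that
$$T_i=k\,g(Z_i,\hat\alpha)\quad(i\in B),\qquad \mathbf v=\sum_{i\in I(\hat\alpha)}\mathbf m(Z_i)+\sum_{i\in B}u_i\mathbf m(Z_i). \tag{2}$$
The first coordinate of (2) forces $k\le|I(\hat\alpha)|\le k+d$. Order the retained points at random, let $X=(X_1,\dots,X_k)$ be the first $k$, and put $\sigma=\sigma(X)=k^{-1/2}\sum_{i\le k}m(X_i)$.

Let $\bar g(\alpha)=\sup_zg(z,\alpha)$. Condition (2) involves no point arriving after time $k\bar g(\hat\alpha)$, so we can stop reading then. The selection fails if no solution has been certified by time $t_k=ke^{2(R+2)}$.

Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to $1$ on $\{\|\alpha\|\le R+1\}$ and supported in $\{\|\alpha\|\le R+2\}$. A certified selection is declared *successful* with probability $\chi(\hat\alpha)\mathbf 1\{\|\sigma\|_\infty\le\log k\}$. The deadline $t_k$ never interferes when $\chi(\hat\alpha)>0$.

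We use the density
$$\nu_k(v)=\varphi_\Sigma(v)\big(1-k^{-1/2}H(v)\mathbf 1\{\|v\|_\infty\le2\log k\}\big), \tag{3}$$
where $H$ is the odd polynomial of degree at most three defined in (8).

**Correction.** Proposition 1 below shows that a successful selection has a sub-probability density $r(\sigma)$ with respect to $P_T^{\otimes k}$. We will see that $r-1$ is of order $1/k$.

To remove this error, we mix in a rarely used *safeguard*. It picks $e$ uniformly among the $2d$ signed coordinate vectors of $\mathbb R^d$ and draws $k$ i.i.d. points from the law proportional to $\exp(e^Tm/\sqrt k)P_T$. Its density with respect to $P_T^{\otimes k}$ is
$$s(\sigma)=\frac1{2d}\sum_e\exp(e^T\sigma)\,A\big(\alpha_*+(0,e)/\sqrt k\big)^{-k}.$$

> **Exact Sampling by Randomized Calibration**
>
> **Input:** a stream from $P_S$, the size $k$, the function $m$, a large constant $C_0$.
>
> 1. **Proposal.** With probability $k/(k+C_0)$, run the selection with $\nu=\nu_k$, and restart if it is unsuccessful. Otherwise, run the safeguard.
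> 2. **Correction.** Accept the proposal $X$ with probability $1/\big(r(\sigma)+C_0s(\sigma)/k\big)$. Otherwise restart.
>
> **Output:** $X$.

*Figure 1. The sampler for large $k$. Every operation uses fresh observations.*

The density $\nu_k$, the safeguard and the acceptance probability all depend on the unknown $P_S$. We simulate them exactly with Bernoulli factories. The essential fact is that $\nu_k$ and the acceptance probability are smooth in $P_S$ *uniformly in $k$*, so each costs $O(1)$ observations.

**Remark 2.** (Comparison with existing works) *The Poisson form of rejection sampling is described in (Maddison, 2016). Adjusting a parameter until simulated data hit a prescribed sufficient statistic is the idea studied in (Lindqvist and Taraldsen, 2005). Sufficiency also underlies sample amplification (Axelrod et al., 2024), and selection under balance constraints is the aim of the cube method (Deville and Tillé, 2004). Criterion (1) has the form of the limit criterion of extremal quantile regression (Chernozhukov, 2005). The computation in Proposition 1 is akin to those of (Koenker and Bassett, 1978) and (Møller and Zuyev, 1996).*

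### 3.2. Main Results: The Cost of Exactness

The first result says that all the distortion caused by fitting $\hat\alpha$ on the selected data is carried by the $d$-dimensional statistic $\sigma$. For $0\le j\le d$, set
$$U_j=\Big\{u\in(0,1)^p:\ d-j<\sum_iu_i<d-j+1\Big\},\qquad \Delta=\sum_{i=1}^pu_im(z_i)+\sum_{i=p+1}^{p+j}m(z_i),$$
$$\mathcal I_j(\alpha,\sigma)=\frac1{p!}\int_{U_j}\int\det\big(\mathbf m(z_1),\dots,\mathbf m(z_p)\big)^2\,\nu\Big(\sigma+\frac{\Delta}{\sqrt k}\Big)\prod_{i=1}^{p+j}g(z_i,\alpha)P_S(dz_i)\,du.$$

**Proposition 1.** *Almost surely there is at most one vertex solution. On the event that there is one, $(X,\hat\alpha)$ has the following density with respect to $P_T^{\otimes k}\otimes d\alpha$:*
$$\exp\big\{(\alpha-\alpha_*)^T(k,\sqrt k\,\sigma)-kA(\alpha)\big\}\sum_{j=0}^d\frac{k^{k+j+p-d/2}}{(k+j)!}\,\mathcal I_j(\alpha,\sigma). \tag{4}$$

**Theorem 1.** *There is $C=C(d,R,c)$ such that, for every $k\ge1$, some exact sampler returns $k$ of the observations it has read and satisfies, for all $P_S\in\mathcal P$,*
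$$\Big|\,\mathbb E[N_k]-\mathbb E\Big[\sup_{z\in\mathcal Z}w(z)\big(k+\sqrt{2k}\,\zeta^Tm(z)\big)\Big]\Big|\le C \tag{5}$$
*and $\mathbb E\big|N_k-k\|w\|_\infty\big|\le C\sqrt k$.*

**Corollary 1.** *There is a Lebesgue-null set in $\mathbb R^d$, depending only on $m$, such that whenever $\alpha_*'$ lies outside it,*
$$\sup_{k\ge1}\big(\mathbb E[N_k]-k\|w\|_\infty\big)<\infty .$$

The lower bounds apply to all exact samplers, including those allowed to synthesize new points.

**Theorem 2.** *Let $P_S$ be interior and atomless, and let $\mathcal Z_*=\{z:w(z)=\|w\|_\infty\}$. Any sequence of exact samplers satisfies:*

*(i) $\mathbb E[N_k]\ge k\|w\|_\infty$ for every $k$;*

*(ii) if $P_S(\mathcal Z_*)>0$, then, with the essential supremum taken under $P_S$,*
$$\liminf_{k\to\infty}\frac{\mathbb E[N_k]-k\|w\|_\infty}{\sqrt k}\ \ge\ \sqrt2\,\|w\|_\infty\,\mathbb E\Big[\operatorname*{ess\,sup}_{z\in\mathcal Z_*}\zeta^Tm(z)\Big].$$

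For such sources, the sampler is therefore optimal up to $O(1)$ for almost every bias parameter. By dominated convergence in (5), it also attains the constant in (ii) in two cases:

- $m$ takes finitely many values, each with positive probability, as with census margins. This holds whatever $\alpha_*$ is.
- $P_S=P_T$, and the support of the law of $m(Z)$ contains $m(\mathcal Z)$.

The constant in (ii) is positive when $P_S=P_T$. Hence the minimax excess cost is $\Theta(\sqrt k)$ as soon as $\mathcal P$ contains an unbiased, interior, atomless source.

**Remark 3.** (A version without factories) *Run the selection once with $\nu=\varphi_{\hat\Sigma}$, for an independent positive definite estimate $\hat\Sigma$, and skip the correction. By (3) and (10) below, the output is within $C(k^{-1/2}+\mathbb E\|\hat\Sigma-\Sigma\|)$ of $P_T^{\otimes k}$ in total variation, counting failure as an error.*

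## 4. Worked Examples

We give two analytic examples and report no simulations.

**Binary margins.** Suppose that $Z$ has a continuous component and $d$ attributes $a_l\in\{-1,1\}$, each published as balanced in the target. Take $m=a/\sqrt d$. Suppose that, unknown to the sampler, the attributes are independent under an interior source, with means $b_l$. Then $w=\prod_l(1+b_la_l)^{-1}$ and $\Sigma=I/d$. With $d_0=\#\{l:b_l=0\}$, formula (5) gives, for this source,
$$\mathbb E[N_k]=\|w\|_\infty\Big(k+2d_0\sqrt{k/\pi}\Big)+O(1).$$
The second-order cost comes entirely from the margins that are already correct. By Theorem 2, no exact sampler avoids it.

**The quadratic link.** The choice of link matters. Consider the running example $g=\alpha^TW(z)\alpha$ of (Bertail et al., 2021) on $\mathcal Z=\{-2,-1,1\}$. Take $W(z)=\mathrm{diag}(z+2+\delta,\,2-z)$ with $0<\delta<1$, and the published moment $\mathbb E_{P_T}[Z]=0$.

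The source $P=(1,2,4)/7$ is its own target. The source $P'\propto(1+\delta,3-\delta,1+\delta)$ has weights proportional to $z+2+\delta$ and target $Q'\propto(\delta,3-\delta,3+\delta)$. For a sampler exact at both, Wald's identity and the data processing inequality give
$$\mathbb E_P[N_k]\ge k\,\frac{\mathrm{KL}(P\|Q')}{\mathrm{KL}(P\|P')}.$$
The ratio grows like $\log(1/\delta)$ as $\delta\to0$, although $w\equiv1$ under $P$. For this link the excess cost can thus be linear in $k$.

## 5. Conclusion

Under an exponential link, published moments suffice to turn biased observations into an exactly i.i.d. target sample. For almost every bias, they are as useful as the true weights, up to a bounded number of observations. We have not tracked the dependence of the constants on $d$, nor the arithmetic cost of the factories. It also remains to determine which other links allow a sublinear excess cost.

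## Technical Proofs

Write $P=P_S$, $Q=P_T$, $\lambda=\|w\|_\infty$, and $Pf$ for $\int f\,dP$. Constants $C,C',c'$ and $k_0$ depend only on $(d,R,c)$, and their values may change from line to line.

### Proof of Proposition 1

The sum in (1) is locally finite and convex. At a vertex solution, its derivative in a direction $h\ne0$ is, by (2), at least
$$\sum_{i\in B}\big\{(h^T\mathbf m(Z_i))_+-u_i\,h^T\mathbf m(Z_i)\big\}>0.$$
So $\hat\alpha$ is the unique minimizer. The points $(Z_i,T_i)$ form a Poisson process of intensity $P\otimes dt$. Almost surely, no further point lies on a surface $t=kg(z,\alpha)$ determined by $p$ of them. Hence $B$ and $u$ are unique too.

We may therefore compute the law by summing over all candidates for $B$. By the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4), the expected sum is an integral against $\frac1{p!}\prod_{i\le p}P(dz_i)\,dt_i$, with the remaining points forming an independent copy of the process.

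Let $\mathsf d=|\det(\mathbf m(z_1),\dots,\mathbf m(z_p))|$. The substitution $t_i=kg(z_i,\alpha)$ gives
$$\prod_{i\le p}dt_i=\mathsf d\;k^p\prod_{i\le p}g(z_i,\alpha)\,d\alpha .$$
The points below the surface, in random order and on the event that there are $k+j$ of them, have law
$$e^{-kA(\alpha)}\frac{k^{k+j}}{(k+j)!}\big(g(\cdot,\alpha)P\big)^{\otimes(k+j)}.$$
Call the first $k$ of them $x_1,\dots,x_k$ and the others $z_{p+1},\dots,z_{p+j}$.

Next replace $\mathbf v$ by $u$ through (2), so that $d\mathbf v=\mathsf d\,du$. The density of $\mathbf v$ at that point is $k^{-d/2}\nu(\sigma+\Delta/\sqrt k)\mathbf 1\{u\in U_j\}$. Finally,
$$\prod_{i\le k}g(x_i,\alpha)P(dx_i)=\exp\{(\alpha-\alpha_*)^T(k,\sqrt k\,\sigma)\}\,Q^{\otimes k}(dx).$$
Multiplying these factors gives (4). ∎

### Proof of Theorem 1

**Step 1: smooth functions of the source.** View the law $\mu_P$ of $m(Z)$ as an element of the Hilbert space $\mathcal H=H^{-d}(\mathbb R^d)$, the dual of the Sobolev space of order $d$. Since $x\mapsto\delta_x$ is continuous into $\mathcal H$, the probability laws on the closed unit ball form a compact set. Those satisfying the constraints that define $\mathcal P$ form a compact subset $\mathcal K$.

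For general $\mu\in\mathcal H$, an integral against $\mu$ means the duality pairing, after multiplication by a fixed smooth compactly supported function equal to $1$ on the unit ball. A smooth function of $n$ variables in $\mathbb R^d$ then defines a bounded $n$-linear form on $\mathcal H$. Its norm is controlled by the derivatives of order at most $nd$ on a fixed compact set. This defines $A$ for every $\mu\in\mathcal H$, and $\partial_0A=A$.

Let $\mathcal U$ be the set of points within a sufficiently small distance of $\mathcal K$. On $\mathcal U$ we have $\nabla^2A(\alpha)\succeq c'I$ for $\|\alpha\|\le R+2$, and $\nabla A(\alpha)=\mathbf M$ has a unique solution $\alpha_*(\mu)$ of norm less than $R+1/2$. At this solution,
$$A(\alpha_*)=1,\qquad \Gamma:=\nabla^2A(\alpha_*)=\mathrm{diag}(1,\Sigma),$$
which defines $\Sigma(\mu)$. By the implicit function theorem, $\alpha_*$, $\Sigma$ and $\Sigma^{-1}$ have bounded derivatives of each order on $\mathcal U$. Let $|f|_3$ be the supremum over $\mathcal U$ of the norms of $f$ and of its first three derivatives in $\mu$.

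The next lemma adapts the Bernstein approximation approach of (Nacu and Peres, 2005; Holtz et al., 2011) to $\mathcal H$.

**Lemma 1.** *Let $f$ be a known function with $|f|_3\le L$ and $a\le f\le1-a$ on $\mathcal K$, where $a>0$. A coin of bias exactly $f(\mu_P)$ can be generated for all $P\in\mathcal P$, at an expected cost bounded in terms of $a,L,d,R,c$.*

*Proof.* Cover $\mathcal K$ by finitely many small balls. This yields a smooth cutoff $\vartheta:\mathcal H\to[0,1]$ with bounded derivatives, equal to $1$ on $\mathcal K$ and supported where $a/2\le f\le1-a/2$. Put $F=\vartheta f+(1-\vartheta)/2$.

For a sample of size $n$ divisible by $4$, let $F_{n,j}$ be the average, over all subsamples of size $j$, of $F$ at the empirical law of $m$. Given the sample, the empirical law of a random subsample is centered at that of the full sample. Its covariance is $\frac{n-j}{j(n-1)}$ times the empirical covariance. This factor is $1/(n-1)$ for $j=n/2$ and $3/(n-1)$ for $j=n/4$. In both cases its third absolute central moment is $O(n^{-3/2})$, by comparison with sampling with replacement (Hoeffding, 1963) and the fourth moment bound for sums in a Hilbert space.

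The terms of order at most two therefore cancel in Taylor's formula for
$$\delta_n=2F_{n,n}-3F_{n,n/2}+F_{n,n/4}.$$
Thus $|\delta_n|\le b_n:=C_1n^{-3/2}$ for every sample, with $C_1$ depending only on the stated constants. Similarly, $\delta_*=2F_{n_0,n_0}-F_{n_0,n_0/2}$ is within $O(1/n_0)$ of $F_{n_0,n_0}$.

Let $n$ range over $2n_0,4n_0,\dots$, and put $b=\sum_nb_n$. For a large multiple $n_0$ of $4$, we have $b<1/2$ and $\delta_*\in[b,1-b]$. The expectation $\mathbb EF_{n,j}$ depends only on $j$ and tends to $f(\mu_P)$ as $j\to\infty$. Telescoping gives
$$f(\mu_P)=\mathbb E\delta_*+\sum_n\mathbb E\delta_n.$$
With probability $2b_n$, read $n$ points and toss a coin of bias $(b_n+\delta_n)/(2b_n)$. With the remaining probability $1-2b$, read $n_0$ points and use the bias $(\delta_*-b)/(1-2b)$. The overall bias is $f(\mu_P)$, and the expected cost is at most $n_0+2\sum_nnb_n<\infty$. ∎

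As a first application, accept an observation $z$ with probability $g(z,\alpha_*(\mu_P)+h)/C$, where $\|h\|\le1$ is given and $C$ is large. By Lemma 1, this draws one point from the law proportional to $g(\cdot,\alpha_*+h)P$ at expected cost $O(1)$. Taking $h=0$ proves the theorem for $k<k_0$. Taking $h=(0,e)/\sqrt k$ implements the safeguard at expected cost $O(k)$. From now on $k\ge k_0$.

**Step 2: expansion of the selection law.** Put $\varepsilon=k^{-1/2}$ and $\hat\alpha=\alpha_*+\varepsilon Y$. Define
$$D(y)=\frac{A(\alpha_*+\varepsilon y)-1-\varepsilon y_0}{\varepsilon^2}=\int_0^1(1-t)\,y^T\nabla^2A(\alpha_*+t\varepsilon y)\,y\,dt .$$
By (4), on success the pair $(X,Y)$ has density $\mathbf 1\{\|\sigma\|_\infty\le\log k\}\,\rho(\sigma,y)$ with respect to $Q^{\otimes k}\otimes dy$, where
$$\rho(\sigma,y)=\frac{\chi(\alpha_*+\varepsilon y)}{\sqrt{2\pi}}\;e^{\sigma^Ty'-D(y)}\sum_{j=0}^dc_{k,j}\,\mathcal I_j(\alpha_*+\varepsilon y,\sigma). \tag{6}$$
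Here $c_{k,j}=\sqrt{2\pi k}\,k^{k+j}e^{-k}/(k+j)!=1+O(1/k)$ by Stirling's formula. For $\|\sigma\|_\infty\le\log k$, the indicator in (3) equals $1$ throughout the integral $\mathcal I_j$. The integrand is then smooth, so (6) makes sense for all $\mu\in\mathcal U$.

Let $\gamma_\sigma$ be the density of $\mathcal N\big((0,\Sigma^{-1}\sigma),\Gamma^{-1}\big)$. Completing the square gives
$$\rho=\chi(\alpha_*+\varepsilon y)\,\gamma_\sigma(y)\sum_jc_{k,j}L_j,\qquad L_j=e^{y^T\Gamma y/2-D(y)}\;\frac{\mathcal I_j(\alpha_*+\varepsilon y,\sigma)}{\varphi_\Sigma(\sigma)\det\Sigma}. \tag{7}$$
Treat $\varepsilon$ as a free variable in $L_j$, including in the shift $\varepsilon\Delta$. Expanding the squared determinant gives the Gram identity
$$\frac1{p!}\int\det(\mathbf m(z_1),\dots,\mathbf m(z_p))^2\,dQ^{\otimes p}=\det\Gamma=\det\Sigma.$$
This identity is algebraic, so it holds throughout $\mathcal U$. The sets $U_j$ partition the unit cube up to a null set. Hence $\sum_jL_j=1$ at $\varepsilon=0$.

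First take $\nu=\varphi_\Sigma$, and let $G(y,\sigma)$ be the derivative of $\sum_jL_j$ at $\varepsilon=0$. It is the sum of three terms: a cubic form in $y$ coming from $D$, a linear form in $y$ coming from the factors $g$, and a linear form in $\sigma$ coming from $\varphi_\Sigma(\sigma+\varepsilon\Delta)$. Set
$$H(\sigma)=\int G(y,\sigma)\,\gamma_\sigma(y)\,dy. \tag{8}$$
Since $\gamma_{-\sigma}(-y)=\gamma_\sigma(y)$, this is an odd polynomial of degree at most three. Its coefficients do not depend on $k$ and are bounded in $|\cdot|_3$. In particular, (3) is a probability density for $k\ge k_0$.

**Lemma 2.** *For $\nu=\nu_k$ and $\|\sigma\|_\infty\le\log k$,*
$$\rho(\sigma,y)=\gamma_\sigma(y)\big\{1+\varepsilon\big(G(y,\sigma)-H(\sigma)\big)\big\}+\varepsilon^2\mathcal E(\sigma,y), \tag{9}$$
*where $\int(1+\|y\|^2)\,|\mathcal E(\sigma,y)|_3\,dy\le C(1+\|\sigma\|)^C$.*

*Proof.* With $\nu=\varphi_\Sigma(1-\varepsilon H)$, the derivative of $\sum_jL_j$ at $\varepsilon=0$ becomes $G-H$.

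Suppose first that $\|y\|\le k^{1/6}$, so that $\chi(\alpha_*+\varepsilon y)=1$. Three kinds of exponent occur in $L_j$:
$$\tfrac12y^T\Gamma y-D(y)=O(\varepsilon\|y\|^3),\qquad (\alpha_*+\varepsilon y)^T\mathbf m,\qquad -\varepsilon\Delta^T\Sigma^{-1}\sigma-\tfrac12\varepsilon^2\Delta^T\Sigma^{-1}\Delta .$$
All are bounded for $\varepsilon\in[0,k^{-1/2}]$. Each differentiation in $\varepsilon$, in $\mu$, or in the integration variables produces only factors polynomially bounded in $(y,\sigma)$. By Step 1, for $i\le2$,
$$|\partial_\varepsilon^iL_j|_3\le C(1+\|y\|+\|\sigma\|)^C .$$
We also have
$$|\gamma_\sigma(y)|_3\le C(1+\|y\|+\|\sigma\|)^C\exp\{-c'(\|y\|-C\|\sigma\|)_+^2\}.$$
Taylor's formula in $\varepsilon$ and $c_{k,j}=1+O(1/k)$ give the required bound on this region.

Suppose now that $\|y\|>k^{1/6}$, so that $\|\sigma\|/\|y\|$ is small. On the support of $\chi$ we have $D(y)\ge c'\|y\|^2$, and the derivatives of $D$ in $\mu$ are $O(\|y\|^2)$. By (6), $|\rho|_3\le Ce^{-c'\|y\|^2}$. The same bound holds for the first term on the right of (9). This region thus contributes $O(ke^{-c'k^{1/3}})=O(1)$ to the integral. ∎

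By definition, $r(\sigma)=\mathbf 1\{\|\sigma\|_\infty\le\log k\}\int\rho(\sigma,y)\,dy$. Put $\omega(\sigma)=e^{\|\sigma\|_\infty}$. The first-order term of (9) integrates to zero by (8). Where $\|\sigma\|_\infty>\log k$, we have $r=0$ and $k\le\omega$. Therefore
$$\big|k\,(r(\sigma)-1)\big|_3\le C\,\omega(\sigma)\qquad\text{for all }\sigma. \tag{10}$$
By Hoeffding's inequality, $Q^{\otimes k}\omega\le C$. So the selection is unsuccessful with probability $O(1/k)$.

**Step 3: drawing $V$ at bounded cost.** On $\mathcal K$ we have $c'I\preceq\Sigma\preceq I$. Propose $\xi\sim\mathcal N(0,2I)$ and accept it with probability
$$\exp\{-\tfrac12\xi^T(\Sigma^{-1}-\tfrac12I)\xi\}=\exp\{-C\|\xi\|^2f_\xi(\mu_P)\},$$
where the equality defines $f_\xi$. For large $C$, Lemma 1 applies to $f_\xi$ uniformly in $\xi\neq0$. To decide acceptance, toss a Poisson$(C\|\xi\|^2)$ number of $f_\xi$-coins and require that all show tails. The overall acceptance probability is $\det(\Sigma/2)^{1/2}\ge c'$. We thus obtain $\xi\sim\mathcal N(0,\Sigma)$ at expected cost $O(1)$.

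Now use the sign-change device of (Azzalini, 1985). Set $V=\xi$ with probability $\nu_k(\xi)/(2\varphi_\Sigma(\xi))$, and $V=-\xi$ otherwise. Lemma 1 applies uniformly, because $k^{-1/2}\log^3k\to0$. Since $H$ is odd, $V\sim\nu_k$.

**Step 4: exactness.** We have $A(\alpha_*+\varepsilon(0,e))=1+D((0,e))/k$ and $|D((0,e))|_3\le C$. Hence $s\ge c'\omega$ and $|s|_3\le C\omega$. By (10), we can fix $C_0$ so that
$$J:=k(r-1)+C_0s\quad\text{satisfies}\quad J\ge\omega,\qquad |J|_3\le C'\omega .$$
The acceptance probability in Figure 1 equals $1/(1+tf)$, where $t=2C'\omega(\sigma)/k$ is known and $f=J/(2C'\omega)$. Lemma 1 applies to $f$ uniformly in $k$ and $\sigma$.

We use the two-coin method (Gonçalves et al., 2017). Accept with probability $1/(1+t)$. Otherwise toss an $f$-coin, reject on heads, and repeat on tails. This accepts with probability $1/(1+tf)$ and uses at most $1/f\le2C'$ coins on average.

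With respect to $Q^{\otimes k}$, the proposal in one round has sub-probability density $\frac k{k+C_0}(r+C_0s/k)$. After the correction, the density is the constant $k/(k+C_0)$. The output therefore has law exactly $Q^{\otimes k}$.

**Step 5: the cost.** Let $N'$ be the number of observations read by one selection, excluding those used to draw $V$. The rounds are i.i.d., and each is accepted with probability $k/(k+C_0)$. Wald's identity gives
$$\mathbb E[N_k]=\mathbb E[N']+\frac{C_0}k\,O(k)+O(1)=\mathbb E[N']+O(1). \tag{11}$$
The selection ends at the bounded stopping time $\tau=k\bar g(\hat\alpha)\wedge t_k$, with $\tau=t_k$ if there is no vertex solution. By optional stopping, $\mathbb E[N']=\mathbb E[\tau]$ and $\mathbb E(N'-\tau)^2\le t_k$.

Let $\mathcal S$ be the event of success. Its complement has probability $O(1/k)$, so it contributes $O(1)$ to $\mathbb E|\tau-k\lambda|$. On $\mathcal S$, the vector $\varepsilon Y$ is bounded, and expanding the exponentials gives
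$$\tau=ke^{\varepsilon Y_0}\sup_zw(z)e^{\varepsilon m(z)^TY'}=k\lambda+\sqrt k\,\phi(Y)+O(\|Y\|^2),$$
where
$$\phi(y)=\lambda y_0+\sup_zw(z)\big(\sqrt k+m(z)^Ty'\big)-\sqrt k\,\lambda .$$
The function $\phi$ vanishes at $0$ and is Lipschitz uniformly in $k$.

Put $\bar\phi(\sigma)=\int\phi\,\gamma_\sigma\,dy$. Lemma 2 yields $\mathbb E[\|Y\|^2\mathbf 1_{\mathcal S}]\le C$ and
$$\mathbb E[\phi(Y)\mathbf 1_{\mathcal S}]=Q^{\otimes k}\bar\phi(\sigma)+O(\varepsilon).$$
Here the restriction $\|\sigma\|_\infty\le\log k$ has been removed by Hoeffding's inequality.

As a Gaussian smoothing of a Lipschitz function, $\bar\phi$ has bounded third derivatives. Lindeberg's replacement argument therefore allows us to take $\sigma\sim\mathcal N(0,\Sigma)$, with error $O(\varepsilon)$. If $\sigma$ has that law and $y\sim\gamma_\sigma$, then $y_0$ is centered and $y'\sim\mathcal N(0,2\Sigma^{-1})$. Hence
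$$\mathbb E[\tau]=\mathbb E\Big[\sup_zw(z)\big(k+\sqrt{2k}\,\zeta^Tm(z)\big)\Big]+O(1).$$
With (11), this proves (5).

The same bounds give $\mathbb E|N'-k\lambda|\le C\sqrt k$. The first round is a selection with probability $1-O(1/k)$, and by (11) all other reads total $O(1)$ on average. This proves the last claim. ∎

### Proof of Corollary 1

The function $\psi(a)=\sup_ze^{a^Tm(z)}$ is finite and convex on $\mathbb R^d$. By Alexandrov's theorem, it has a second-order expansion at almost every point. Let $\alpha_*'$ be such a point. Since also $\psi(a+h)\le\psi(a)e^{\|h\|}$, there is $K<\infty$ such that
$$\psi(\alpha_*'+h)\le\psi(\alpha_*')+h^T\nabla\psi(\alpha_*')+K\|h\|^2e^{\|h\|}\qquad\text{for all }h.$$
By $1+x\le e^x$, the supremum in (5) is at most $k\lambda\,\psi(\alpha_*'+\sqrt{2/k}\,\zeta)/\psi(\alpha_*')$. Its expectation is at most $k\lambda+O(1)$, because $\zeta$ is a centered Gaussian vector. ∎

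### Proof of Theorem 2

Since $P$ is interior, every source $P'$ with $\mu_{P'}$ close enough to $\mu_P$ lies in $\mathcal P$.

**(i)** Fix $z$, and replace each input by $z$ independently with a small probability $t$. The new source is $(1-t)P+t\delta_z$, and its weight satisfies $w_t(z)\to w(z)$ as $t\to0$. If none of the first $N_k$ inputs is replaced, the output is unchanged and almost surely avoids $z$. Exactness and Jensen's inequality give
$$(1-tw_t(z))^k\ge\mathbb E\big[(1-t)^{N_k}\big]\ge(1-t)^{\mathbb E[N_k]}.$$
Letting $t\to0$ gives $\mathbb E[N_k]\ge kw(z)$, and $z$ is arbitrary.

**(ii)** *The output is a subsample.* Let $P_n$ be the empirical law of $Z_1,\dots,Z_n$. Jointly with $P_n$, the vector $(Z_1,\dots,Z_j)$ is within $j^2/n$ in total variation of $j$ independent draws from $P_n$. When $P_n\in\mathcal P$, a sampler fed from $P_n$ returns only atoms of $P_n$. Thus
$$\mathbb P\big(N_k\le j,\ \text{some }X_i\notin\{Z_1,\dots,Z_n\}\big)\le j^2/n+\mathbb P(P_n\notin\mathcal P)\xrightarrow[n\to\infty]{}0 .$$
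Since $P$ is atomless, the outputs are almost surely distinct and differ from all unread observations. They therefore form a subsample of $Z_1,\dots,Z_{N_k}$.

*A counting inequality.* We may pass to a subsequence along which $(\mathbb E[N_k]-k\lambda)/\sqrt k$ converges to its lower limit, and assume this limit finite. Take disjoint sets $E_1,\dots,E_n\subset\mathcal Z_*$ of positive probability. For $f$ in the span $\mathcal F$ of their indicators, put
$$\mathbb S_k(f)=\frac1{\sqrt k}\sum_{i\le N_k}\big(f(Z_i)-Pf\big),\qquad \mathbb T_k(f)=\frac1{\sqrt k}\sum_{i\le k}\big(f(X_i)-Qf\big).$$
Each $E_l$ contains at least as many inputs as outputs, and $Q(E_l)=\lambda P(E_l)$. Therefore
$$\frac{N_k-k\lambda}{\sqrt k}\ \ge\ \max_l\frac{(\mathbb T_k-\mathbb S_k)(\mathbf 1_{E_l})}{P(E_l)}. \tag{12}$$
The right side is bounded in $L^2$ by Wald's second identity. The left side has bounded mean, so it is bounded in $L^1$. Along a further subsequence, $(\mathbb S_k,\mathbb T_k)$ converges in law to some $(\mathbb S,\mathbb T)$.

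*Exactness determines the limit.* For $h\in\mathcal F$, consider the source $P^{(k)}=(1+(h-Ph)/\sqrt k)P$. Differentiating the moment equation shows that its target has $Q$-density
$$1+(h-Qh-\Pi h)/\sqrt k+O(1/k),\qquad \Pi h=m^T\Sigma^{-1}Q(hm).$$
By exactness, under $P^{(k)}$ the variable $\mathbb T_k(f)$ converges in law to $\mathcal N\big(\mathrm{Cov}_Q(f,h-\Pi h),\mathrm{Var}_Qf\big)$.

Let $n_k=\lceil k\lambda+k^{3/4}\rceil$. Since $N_k=k\lambda+O_{\mathbb P}(\sqrt k)$, Kolmogorov's maximal inequality shows that the log-likelihood ratio of the first $n_k$ inputs is
$$\mathbb S_k(h)-\tfrac\lambda2\mathrm{Var}_Ph+o_{\mathbb P}(1).$$
The two laws of these inputs are contiguous, so $N_k\le n_k$ with probability tending to one under both. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) says that the limit law under $P^{(k)}$ is the limit law under $P$, reweighted by the limiting likelihood ratio. That is,
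$$\mathbb E\exp\big\{i\mathbb T(f)+\mathbb S(h)-\tfrac\lambda2\mathrm{Var}_Ph\big\}=\exp\big\{i\,\mathrm{Cov}_Q(f,h-\Pi h)-\tfrac12\mathrm{Var}_Qf\big\}.$$
By analytic continuation in $h$, the pair $(\mathbb S,\mathbb T)$ is centered Gaussian with the covariances displayed.

Functions $f\in\mathcal F$ vanish outside $\mathcal Z_*$, so $\lambda\mathrm{Var}_Pf=Qf^2-(Qf)^2/\lambda$. It follows that
$$\mathrm{Var}\big((\mathbb T-\mathbb S)(f)\big)=(1-1/\lambda)(Qf)^2+2\,Q(fm)^T\Sigma^{-1}Q(fm).$$
Thus $\mathbb T-\mathbb S$ has the law of $f\mapsto\sqrt{1-1/\lambda}\,\xi\,Qf+\sqrt2\,\zeta^TQ(fm)$, with $\xi$ standard normal and independent of $\zeta$.

The right side of (12) is uniformly integrable, so taking expectations gives
$$\liminf_k\frac{\mathbb E[N_k]-k\lambda}{\sqrt k}\ge\sqrt2\,\lambda\,\mathbb E\Big[\max_l\zeta^T\mathbb E_P[m\mid E_l]\Big].$$
Finally, partition $\mathcal Z_*$ into finitely many sets on which $m$ varies by at most $\delta$, discard the null ones, and let $\delta\to0$. ∎
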